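# Basis Function Adaptation for Optimal Stopping: Derivative Estimation in the Presence of Ties

Claude

*Autonomous unpublished manuscript*

***Abstract*—We extend the derivative estimation method of Yu and Bertsekas for basis adaptation in discounted optimal stopping to parameters at which the approximate continuation cost ties with the stopping cost, a case they left open. We assume bounded costs, a bounded differentiable basis of full rank, and a Markov chain that is finite and irreducible, or uniformly ergodic. At any fixed parameter, a low order recursion converges with probability 1 to the semiderivative of the cost approximation. When one tuning constant is small enough, its mean error after $t$ transitions is $O(t^{-1/2})$ if nonzero cost gaps below $u$ have probability $O(u)$, and $O((\log t/t)^{\beta/2})$ if they have probability $O(u^\beta)$, $0<\beta<1$. Exact ties may have any probability, and $\beta$ need not be known. The first rate is minimax optimal, and no method that attains it can improve the second. For continuously differentiable bases, we also estimate an element of the Bouligand Jacobian consistently.**

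## I. Overview

Basis adaptation is the problem

$$\min_{\theta\in\Theta}F\big(x^*(\theta)\big),$$

in which $\Theta\subset\Re^k$ is open, $F$ measures the quality of a cost approximation, and $x^*(\theta)=\Phi(\theta)r^*(\theta)$ is the approximation that a temporal difference (TD) method produces from $s$ basis functions with parameter $\theta$. In discounted optimal stopping, $x^*(\theta)$ solves

$$x=\Pi(\theta)\big(g+\alpha P\min\{c,x\}\big).\tag{1}$$

Here $g$ and $c$ are the one-stage and stopping costs, $\alpha\in(0,1)$, $P$ is the transition kernel, and $\Pi(\theta)$ projects on the span of the basis in the norm weighted by the invariant distribution $\xi$ [1]. Two features govern the computation of derivatives of $x^*$:

- $P$ is available only through simulation, and the calculations must be of low order, independent of the number of states.
- Equation (1) has a kink at every *tied* state, that is, every state where $x^*(\theta)$ equals $c$.

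Menache, Mannor, and Shimkin [2] introduced gradient-based basis adaptation for linear Bellman equations. Yu and Bertsekas [3] treated Eq. (1) for finite chains and proved that their derivative estimates converge with probability 1 (w.p.1) if no state is tied [3, Prop. 1]. At ties they showed that $x^*$ is semidifferentiable. They did not obtain a convergent estimator there, because the equation for the semiderivative is discontinuous in $x^*$, and they turned to a smoothed problem instead.

Later work bears on this difficulty in two ways. The first is nonsmooth implicit differentiation [4]. For a broad class of contractions with finitely many smooth pieces, Grazzi, Pontil, and Salzo [5] obtain mean square error $O(1/t)$ from independent samples. Their error is the distance to a *conservative Jacobian*, a set that can contain wrong values even where $x^*$ is continuously differentiable (see Example 1). Their constants also depend on the distance to the inactive pieces.

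The second comes from statistics. Directional derivatives can be estimated consistently by treating small estimated gaps as ties [6], [7], or by finite differences [8]; see [9] for a recent use of both. The threshold or step is taken to be of larger order than $t^{-1/2}$. In our problem such a threshold also catches untied states that the data could have classified, which costs accuracy when there are many states.

We use the thresholding idea, but select the threshold from a histogram of the estimated gaps. Our results hold at every fixed $\theta$, on finite or general state spaces, under Assumption 1 below.

- The semiderivative is estimated consistently from one trajectory. For a small enough tuning constant, the mean error has a finite-sample bound that involves neither the number of states nor a smallest gap (Prop. 1).
- After a change of one indicator, the algorithms of [3], with nonincreasing stepsizes, converge with or without ties. The limit is the Jacobian when one exists. For continuously differentiable bases it is always in the Bouligand Jacobian (Prop. 2).
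- The rates are optimal in $t$, including a logarithmic factor that is the price of not knowing how common near ties are (Prop. 3).

Section II reviews the semiderivative equation. Sections III and IV give the two estimators, and Section V gives the lower bounds.

## II. Review of the Semiderivative Equation: TD and Optimal Stopping

Fix $\theta$ and a direction $v$ with $\|v\|\le1$. Let $\phi(i)=\phi(i,\theta)\in\Re^s$ be the vector of basis functions at state $i$, let $\Psi(i)$ be its $s\times k$ Jacobian in $\theta$, and put $\psi(i)=\Psi(i)v$. A prime denotes transposition and $\delta[\cdot]$ an indicator. A generic transition is $(i,j)$, with cost $g=g(i,j)$. We write $E_\xi$ for expectation with $i\sim\xi$ and $j\sim P(i,\cdot)$. We write $\mathbb E$ for expectation over the trajectory $(i_0,i_1,\ldots)$, whose initial state is arbitrary. Let $B=E_\xi[\phi(i)\phi(i)']$ and $\|y\|_B^2=y'By$.

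**Assumption 1.** For some $L\ge1$:

(i) The basis is differentiable at $\theta$ as a map into the bounded measurable functions with the sup norm. The quantities $|g|,|c|,\|\phi\|,\|\Psi\|$ are at most $L$, and $B\succeq I/L$.

(ii) For each measurable $u$ with $|u|\le1$, the Poisson equation $\hat u-P\hat u=u-\int u\,d\xi$ has a solution with $|\hat u|\le L$.

Condition (ii) holds for every finite irreducible chain and every uniformly ergodic chain. Thus Assumption 1 is automatic in the setting of [3]. Below, $C$ denotes positive constants, varying from line to line, that depend only on $\alpha,L,s$ and the tuning constants of the algorithm.

### A. Two Standard Estimates

Let $E$ be $E_\xi$ or a sum over sampled transitions with nonnegative weights. Put

$$B_E=E[\phi(i)\phi(i)'],\qquad \epsilon(E)=\|B_E-B\|+\|E[\phi(j)\phi(j)']-B\|.$$

**Lemma 1.** *If $\epsilon=\epsilon(E)\le1/(2L)$ and $|u|\le|\phi(j)'y|$ on each transition, then $\|B_E^{-1}\|\le2L$ and*

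$$\big\|B_E^{-1}E[\phi(i)u]\big\|_B\le\sqrt{\tfrac{1+L\epsilon}{1-L\epsilon}}\;\|y\|_B.$$

*Proof:* The vector $\bar y=B_E^{-1}E[\phi(i)u]$ gives the least squares fit to $u$. Hence $E[(\phi(i)'\bar y)^2]\le E[u^2]\le E[(\phi(j)'y)^2]$. Both second moment matrices lie between $(1-L\epsilon)B$ and $(1+L\epsilon)B$. ■

Throughout, the stepsizes $\gamma_t\in(0,1]$ are deterministic and nonincreasing, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.

**Lemma 2.** *Let $|u(i,j)|\le1$ and $u_t=u(i_t,i_{t+1})-E_\xi u$.*

*(a) For all $t_0$, $N\ge1$, and $y>0$, $\ \mathrm{Prob}\big(|\sum_{t=t_0}^{t_0+N-1}u_t|>y\sqrt N\big)\le Ce^{-y^2/C}$.*

*(b) The averages $A_t=(1-\gamma_t)A_{t-1}+\gamma_tu_t$ converge to $0$ w.p.1.*

*Proof:* Let $\hat u$ solve the Poisson equation for $\int u(\cdot,j)P(\cdot,dj)$. Then $u_t=\zeta_t+\hat u(i_t)-\hat u(i_{t+1})$, where the $\zeta_t$ are martingale differences bounded by $2+2L$. Azuma's inequality gives (a).

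Martingale convergence and summation by parts show that $\sum_t\gamma_tu_t$ converges w.p.1. Its tails $S_t=\sum_{n>t}\gamma_nu_n$ tend to zero and satisfy $A_t+S_t=(1-\gamma_t)(A_{t-1}+S_{t-1})+\gamma_tS_{t-1}$. This gives (b). ■

### B. The Semiderivative

Define $f_{-1}(y)=y$, $f_0(y)=\min\{0,y\}$, and $f_1(y)=0$. For $r,w\in\Re^s$ and a labeling $\sigma$ of the states by $-1,0,1$, define the following functions of a transition:

$$\begin{aligned}
\Delta(r)&=g+\alpha\min\{c(j),\phi(j)'r\}-\phi(i)'r,\\
U(r)&=\phi(i)\big(g+\alpha\min\{c(j),\phi(j)'r\}\big),\\
V(r,w,\sigma)&=\psi(i)\Delta(r)+\phi(i)\Big(\alpha f_{\sigma(j)}\big(\psi(j)'r+\phi(j)'w\big)-\psi(i)'r\Big).
\end{aligned}$$

Consider the equations

$$r^*=B^{-1}E_\xi U(r^*),\qquad w^*=B^{-1}E_\xi V(r^*,w^*,\sigma^*),\tag{2}$$

where $\sigma^*=\operatorname{sign}z^*$ and $z^*=\phi'r^*-c$ is the *gap*. Tied states have label $0$. The first equation is Eq. (1). By Lemma 1, each is the fixed point equation of an $\alpha$-contraction. Thus the solutions are unique, $\|r^*\|,\|w^*\|\le C$, and $w^*=w(v)$ is Lipschitz in $v$.

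The semiderivatives are

$$Dr^*(\theta)(v)=w^*,\qquad Dx^*(\theta)(v)=d^*:=\psi'r^*+\phi'w^*.$$

For finite chains this is due to [3]. To verify it in general, let $G(r,\tilde\theta)=E_\xi[\phi(i)\Delta(r)]$, with the basis evaluated at $\tilde\theta$. For $\tilde\theta$ near $\theta$, the contraction property gives

$$\|r-r^*(\tilde\theta)\|\le C\|G(r,\tilde\theta)\|.\tag{3}$$

As $h\downarrow0$ and $\tilde v\to v$, bounded convergence gives

$$h^{-1}G(r^*+hw^*,\theta+h\tilde v)\to E_\xi V(r^*,w^*,\sigma^*)-Bw^*=0.$$

Hence $r^*(\theta+h\tilde v)=r^*+hw^*+o(h)$, as required.

### C. Failure of the Existing Rules at Ties

The algorithms of [3] replace the slope of the minimum at state $j$ by $\kappa=\delta[\phi(j)'r_{0,t}<c(j)]$, where $r_{0,t}$ is any sequence converging to $r^*$. Both this rule and smoothing can fail even when the derivative exists.

**Example 1.** Take two states with $p_{11}=p_{22}=5/6$, and let $\alpha=1/2$. Set

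$$\Phi(\theta)=(2+\theta,\,-1+3\theta)',\quad c=(2,-1)',\quad g=c-\alpha Pc-\tfrac17(1,2)',$$

with $g$ depending on the current state only. At $\theta=0$ we have $r^*=1$, and both states are tied. The second equation in (2) becomes

$$20w=3\min\{0,v+2w\}-\min\{0,3v-w\},$$

so $w(v)=0$ for all $v$. Replacing the two minima by linear functions with slopes $\kappa_1,\kappa_2$ yields instead the derivative

$$J(\kappa)=\frac{3(\kappa_1-\kappa_2)}{20-6\kappa_1-\kappa_2}.$$

For small $\theta\ne0$ the gaps are $(\theta,3\theta)+o(\theta)$, so the two slopes agree. Therefore $r^*$ is continuously differentiable near $0$, and its Clarke Jacobian at $0$ is $\{0\}$.

With $r_{0,t}=1+1/t$, however, the estimates of [3] converge to $J(0,1)=-3/19$. With $r_{0,t}=1-1/t$ they converge to $J(1,0)=3/14$. Both values belong to the conservative Jacobian used in [4], [5].

The smoothing in [3] replaces $\min\{0,z\}$ by $\varepsilon h(z/\varepsilon)$, where $h(y)=\min\{0,y\}-e^{-|y|/2}$. At $\theta=0$ the smoothed solution is $1+\varepsilon y$, where $20y=3h(2y)-h(-y)$. The root $y$ is negative and independent of $\varepsilon$, so the slopes satisfy $\kappa_1>1/2>\kappa_2$. As $\varepsilon\downarrow0$, the smoothed derivative tends to $J(\kappa)>0$. □

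## III. A Case of One Direction: Estimation of Semiderivatives

### A. An Algorithm with a Data-Dependent Threshold

The estimated gap of a tied state is of order $t^{-1/2}$ and has Gaussian tails. We therefore declare states tied at a given distance from zero only if enough of the sample lies at that distance, and we let the required amount grow exponentially with the squared distance. Selecting the largest scale at which a test is triggered is in the spirit of Lepskii's method [10].

**Example 2.** Choose $\rho\in(1,1/\alpha)$, $a>0$, and $b\in(0,1/2]$; the default is $b=1/2$. Divide the trajectory into consecutive blocks of $N_m=\lceil\rho^m\rceil$ transitions, $m\ge1$. Let $E_m$ be the average over block $m$, and put $B_m=B_{E_m}$ and $\eta_m=N_m^{-b}$.

Start from $r_1=w_1=0$. During block $m$, use the estimates

$$z_m=\phi'r_m-c,\qquad d_m=\psi'r_m+\phi'w_m.$$

Assign state $j$ to bin $\lceil aN_mz_m(j)^2\rceil$. Let $\nu_l$ be the fraction of transitions in the block that end in bin $l$. At the end of the block, set

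$$\hat l=\max\{l\ge1:\ \nu_l\ge\eta_me^l\},\tag{4}$$

with $\hat l=0$ if the set is empty. Let $\sigma_m=0$ on bins $0,\ldots,\hat l$, and $\sigma_m=\operatorname{sign}z_m$ elsewhere. Update

$$r_{m+1}=B_m^{-1}E_mU(r_m),\qquad w_{m+1}=B_m^{-1}E_mV(r_m,w_m,\sigma_m).\tag{5}$$

Either vector is reset to $0$ if it is undefined or its norm exceeds $m$. We write $\hat r_t,\hat w_t,\hat d_t$ for the latest $r_m,w_m,d_m$ available after $t$ transitions.

No transitions need to be stored. We accumulate $E_mV$ with the labels $\operatorname{sign}z_m$. For each bin $l\le b\log N_m$, the only ones that can satisfy (4), we also keep a count and the correction that relabeling the bin would cause. This takes $O(s^2+s\log t)$ memory, $O(s^2)$ operations per transition given $\phi$ and $\psi$, and one $s\times s$ factorization per block. □

We measure near ties by

$$H(u)=\xi\{i:\ 0<|z^*(i)|\le u\}.$$

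Tied states do not contribute to $H$. Bounds on such functions are used as margin conditions in [11], [12]. Call $\omega:(0,\infty)\to(0,1]$ a *modulus* if $\omega$ is nondecreasing, $\omega(u)/u$ is nonincreasing, and $\omega(1)=1$. Define

$$\Lambda_t=\log\big(e+t^b\omega(t^{-1/2})\big),\qquad R_t=t^{-b}+\omega\big(\sqrt{\Lambda_t/t}\big).\tag{6}$$

**Proposition 1.** *Let Assumption 1 hold, and consider Example 2.*

*(a) W.p.1, $\hat r_t\to r^*$, $\hat w_t\to Dr^*(\theta)(v)$, and $\hat d_t\to Dx^*(\theta)(v)$ uniformly over the states. For a finite irreducible chain, all three errors are $O(\sqrt{\log\log t/t})$ w.p.1.*

*(b) There is $a_0>0$, depending only on $\alpha,\rho,L,s$, such that if $a\le a_0$, then for every modulus $\omega\ge H$ and every $t\ge1$,*

$$\mathbb E\|\hat w_t-w^*\|+\mathbb E\sup_i|\hat d_t(i)-d^*(i)|\le CR_t.$$

*The constant $C$ does not depend on $\omega$ or on the probability of ties.*

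The algorithm does not use $\omega$. For $\omega(u)=\min\{1,Au^\beta\}$ with $A\ge1$, the default $b=1/2$ gives the rate $t^{-1/2}$ when $\beta=1$, and $(\log t/t)^{\beta/2}$ when $0<\beta<1$. The case $\beta=1$ includes nonzero gaps with a bounded density. If $\beta$ is known, $b=\beta/2$ gives $t^{-\beta/2}$.

### B. Errors in the Labels

Fix a block and omit $m$ from $N_m$ and $\eta_m$. Define

$$\mu_m=E_m\delta[\sigma_m(j)\ne\sigma^*(j)],\qquad K=K_m=\Big\lceil aN\sup_i|z_m(i)-z^*(i)|^2\Big\rceil,$$

$$\tau_l=\sqrt{l/(aN)},\qquad \hat H_l=E_m\delta\big[0<|z^*(j)|\le2\tau_l\big].$$

**Lemma 3.** *On every sample path, for every integer $l_0\ge0$,*

$$\mu_m\le2\eta e^K+\hat H_{\max\{K,\hat l\}}\le3\eta e^K+\hat H_{l_0}+\sum_{l>l_0}\frac{\hat H_l^2}{\eta e^l}.\tag{7}$$

*Proof:* Bin $l\ge1$ is the set where $\tau_{l-1}<|z_m|\le\tau_l$, and $|z_m-z^*|\le\tau_K$ everywhere. Put $n=\max\{K,\hat l\}$.

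A mislabeled tied state lies in a bin $l$ with $\hat l<l\le K$. By (4), these bins have total mass at most $\sum_{l=1}^K\eta e^l\le2\eta e^K$. A mislabeled untied state has either $|z_m|\le\tau_{\hat l}$ or an estimated gap of the wrong sign. In both cases $|z^*|\le2\tau_n$. This proves the first inequality.

If $n\le l_0$, then $\hat H_n\le\hat H_{l_0}$. If $n>l_0$ and $\hat H_n\ge\eta e^n$, then $\hat H_n\le\hat H_n^2/(\eta e^n)$. It remains to consider $\hat H_n<\eta e^n$. If we had $\hat l>K$, every state in bin $\hat l$ would satisfy $0<|z^*|\le2\tau_{\hat l}$, giving $\hat H_n\ge\nu_{\hat l}\ge\eta e^n$. So in this case $n=K$ and $\hat H_n<\eta e^K$. ■

### C. Convergence and Error Bounds

*Proof of Prop. 1:* We first derive a recursion for the errors $e_m=\|r_m-r^*\|_B$ and $\tilde e_m=\|w_m-w^*\|_B$. Put

$$\epsilon_m=\epsilon(E_m)+\|(E_m-E_\xi)U(r^*)\|+\|(E_m-E_\xi)V(r^*,w^*,\sigma^*)\|.$$

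Only fixed bounded functions occur here, so Lemma 2(a) gives

$$\mathrm{Prob}\big(\sqrt{N_m}\,\epsilon_m>y\big)\le Ce^{-y^2/C}.\tag{8}$$

Let $\bar\alpha=(\alpha+1/\rho)/2$, so that $\bar\alpha\rho<1$. There are constants $\bar\epsilon>0$ and $m_0$ such that, whenever $m\ge m_0$ and $\epsilon_m\le\bar\epsilon$,

$$e_{m+1}\le\bar\alpha e_m+C\epsilon_m,\qquad \tilde e_{m+1}\le\bar\alpha\tilde e_m+C(\epsilon_m+e_m+\mu_m).\tag{9}$$

To obtain the second inequality, make four successive replacements in (5):

1. Replacing $w_m$ by $w^*$ changes the update by at most $\bar\alpha\tilde e_m$ for small $\bar\epsilon$. This follows from Lemma 1, since every $f_\sigma$ is 1-Lipschitz.
2. Replacing $r_m$ by $r^*$ changes it by at most $Ce_m$, since $V$ is uniformly Lipschitz in $r$ for fixed labels.
3. Replacing $\sigma_m$ by $\sigma^*$ changes it by at most $C\mu_m$, since $|d^*|\le C$.
4. Replacing $E_m,B_m$ by $E_\xi,B$ changes it by at most $C\epsilon_m$, and the result is $w^*$.

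The first inequality is obtained in the same way. Resets do not increase the errors for $m\ge m_0$, because a vector of norm above $m_0$ is farther from $r^*$ and $w^*$ than $0$ is, once $m_0$ is large enough.

We now prove (a). By (8) and the Borel–Cantelli lemma, $\epsilon_m=O(\sqrt{\log m/N_m})$ w.p.1. Since $\bar\alpha\rho<1$, Eq. (9) gives

$$e_m=O\big(\sqrt{\log m/N_m}\big)\quad\text{w.p.1}.\tag{10}$$

As $K_m\le1+aL^3N_me_m^2$, we get $K_m=O(\log m)$ and $\eta_me^{K_m}\to0$. Also $\hat l\le b\log N_m$, so $\tau_{\max\{K,\hat l\}}\to0$. For each rational $u>0$, the block frequency of $\{0<|z^*|\le u\}$ tends to $H(u)$ w.p.1, again by Lemma 2(a). The first bound in (7) thus gives $\limsup_m\mu_m\le H(u)$. Letting $u\downarrow0$ yields $\mu_m\to0$. Then (9) gives $\tilde e_m\to0$, and $\sup_i|d_m(i)-d^*(i)|\le C(e_m+\tilde e_m)\to0$.

In a finite irreducible chain, the block frequency of every state has a positive limit. Hence $\mu_m\to0$ forces $\mu_m=0$ eventually, and $\tilde e_m$ also satisfies (10). During block $m$, the ratio $t/N_m$ lies between two positive constants. This proves (a).

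For (b), choose $\lambda\in(0,1)$ with $\bar\alpha^{1-\lambda}\rho<1$. The resets ensure $e_m+\tilde e_m\le Cm$, so by enlarging constants we may assume $\lambda m\ge m_0$. Let $\mathcal G_m$ be the event that $\epsilon_n\le\bar\epsilon$ for $\lambda m\le n<m$. By (8), its complement has probability at most $C/(mN_m)$, and so contributes at most $C/N_m$ to either mean error. On $\mathcal G_m$, iterating (9) from block $\lceil\lambda m\rceil$ gives

$$\begin{aligned}
e_m&\le C/N_m+C\sum_{n<m}\bar\alpha^{m-n}\epsilon_n,\\
\tilde e_m&\le C/N_m+C\sum_{n<m}\bar\alpha^{m-n}(\epsilon_n+e_n+\mu_n).
\end{aligned}\tag{11}$$

We have $N_m/N_n\le2\rho^{m-n}$ and $\bar\alpha\rho<1$. Thus on $\mathcal G_m$, $\sqrt{N_m}\,e_m\le C+CY$, where $Y$ is a deterministic convex combination of the variables $\sqrt{N_n}\,\epsilon_n$. Jensen's inequality and (8) give

$$\mathbb E\big[\exp(N_me_m^2/C_1);\,\mathcal G_m\big]\le C,\qquad \mathbb Ee_m\le CN_m^{-1/2}.$$

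The constant $C_1$ is independent of $a$ and $b$, because $r_m$ and $\epsilon_m$ are. Take $a_0=1/(C_1L^3)$. For $a\le a_0$ we have $\mathbb E[e^{K_m};\mathcal G_m]\le C$, and therefore

$$\mathbb E\min\{1,3\eta_me^{K_m}\}\le C\eta_m.\tag{12}$$

Next we bound the other terms in (7). Write $N=N_m$, $\eta=\eta_m$, and $\omega_1=\omega(N^{-1/2})$, and take $l_0=\lceil4\Lambda_N\rceil$. Every modulus satisfies $\omega(qu)\le q\omega(u)$ for $q\ge1$. With Lemma 2(a), this gives

$$\mathbb E\hat H_{l_0}\le C\omega\big(\sqrt{\Lambda_N/N}\big)+CN^{-1/2},\qquad \mathbb E\hat H_l^2\le C\big(l\omega_1^2+N^{-1}\big).$$

Since $e^{-l_0/2}\le\eta^2/\omega_1^2$ and $N^{-1}\le\eta^2$,

$$\sum_{l>l_0}\frac{\mathbb E\hat H_l^2}{\eta e^l}\le\frac C\eta\big(\omega_1^2e^{-l_0/2}+N^{-1}\big)\le C\eta.$$

Together with (7), (12), and $\mu_m\le1$, these bounds give $\mathbb E\mu_m\le CR_{N_m}$.

Finally, suppose $t$ changes by a factor $q\ge1$ in either direction. Then $t^b\omega(t^{-1/2})$ changes by a factor of at most $\sqrt q$, since its two factors move in opposite directions. The same bound holds for $\Lambda_t$, so $R_t$ changes by a factor of at most $q$. In particular, $R_{N_n}\le2\rho^{m-n}R_{N_m}$. Taking expectations in (11) now gives $\mathbb E(e_m+\tilde e_m)\le CR_{N_m}\le CR_t$ for $t$ in block $m$. ■

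## IV. A Case of All Partial Derivatives: Generalized Jacobians

For locally Lipschitz $r^*$, the Bouligand Jacobian $\partial_Br^*(\theta)$ is the set of limits of $\nabla r^*(\theta_n)$ along points of differentiability $\theta_n\to\theta$. Its convex hull is the Clarke Jacobian. When function values are exact, generalized derivatives can be computed by resolving ties along chosen directions [13] or a random direction [14]. Proposition 1 allows us to use this idea with simulated data.

### A. Modified LSTD and LSPE Algorithms

For an $s\times k$ matrix $J$ and a slope $\kappa\in[0,1]$, define

$$\begin{aligned}
Q(r,J,\kappa)={}&\Psi(i)\Big(g+\alpha(1-\kappa)c(j)+\big(\alpha\kappa\phi(j)-\phi(i)\big)'r\Big)\\
&+\phi(i)\,r'\big(\alpha\kappa\Psi(j)-\Psi(i)\big)+\phi(i)\big(\alpha\kappa\phi(j)-\phi(i)\big)'J.
\end{aligned}$$

**Example 3.** Run Example 2 in a direction $v$. If the transition $(i_t,i_{t+1})$ belongs to block $m$, set

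$$\kappa_{t+1}=\delta\big[z_m(i_{t+1})+N_m^{-1/4}d_m(i_{t+1})<0\big].\tag{13}$$

Starting from zero, maintain a matrix $\bar B_t$ and the coefficients of an affine map $\bar Q_t$:

$$\begin{aligned}
\bar B_t&=(1-\gamma_t)\bar B_{t-1}+\gamma_t\phi(i_t)\phi(i_t)',\\
\bar Q_t(r,J)&=(1-\gamma_t)\bar Q_{t-1}(r,J)+\gamma_tQ(r,J,\kappa_{t+1}),
\end{aligned}$$

with $Q$ evaluated at $(i_t,i_{t+1})$. Let $r_{0,t}$ be any sequence converging to $r^*$ w.p.1, such as $\hat r_t$. The LSTD version obtains $J_{t+1}$ from $\bar Q_t(r_{0,t},J_{t+1})=0$. The LSPE version uses

$$J_{t+1}=J_t+\gamma\bar B_t^{-1}\bar Q_t(r_{0,t},J_t),\qquad 0<\gamma<\tfrac2{1+\alpha}.$$

An update is skipped if its matrix is singular. Column by column, these are the algorithms of [3, Example 5], with (13) as the new indicator. □

**Proposition 2.** *Let Assumption 1 hold. For Lebesgue-almost every $v$ in the unit ball, $J^*=\nabla w(v)$ exists and the following hold.*

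*(a) For both versions of Example 3, $J_t\to J^*$ w.p.1. If $r^*$ is differentiable at $\theta$, then $J^*=\nabla r^*(\theta)$.*

*(b) If the basis is continuously differentiable near $\theta$ in the sup norm, then $J^*\in\partial_Br^*(\theta)$. The rows $X(i)=r^{*\prime}\Psi(i)+\phi(i)'J^*$ form an element of $\partial_Bx^*(\theta)$.*

*(c) For a finite irreducible chain, with $\gamma_t=1/(t+1)$ and $r_{0,t}=\hat r_t$, we have $\|J_t-J^*\|=O(\sqrt{\log\log t/t})$ w.p.1.*

*If the tied states have $\xi$-probability zero, then $r^*$ is differentiable at $\theta$ and (a) holds for every $v$ in the ball.*

Thus it suffices to draw $v$ once, uniformly from the ball and independently of the trajectory. The last assertion recovers the conclusion of [3, Prop. 1] for nonincreasing stepsizes.

*Proof:* A Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on its zero set [15, Sec. 3.1]. Apply these facts to $w$ and to each function $v\mapsto d^*(j)$, whose gradient is $X(j)$. By Fubini's theorem, for almost every $v$, $J^*$ exists and

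$$X(j)=0\quad\text{for $\xi$-almost every $j$ with }z^*(j)=d^*(j)=0.\tag{14}$$

Fix such a $v$. If ties have probability zero, Eq. (2) makes $w$ linear, so $r^*$ is differentiable and every $v$ qualifies.

Let $\kappa^*(j)=1$ if $z^*(j)<0$, or if $z^*(j)=0$ and $d^*(j)<0$. Let $\kappa^*(j)=0$ otherwise. By (14), for $\xi$-almost every $j$ the function $f_{\sigma^*(j)}(d^*(j))$ is differentiable at $v$, with gradient $\kappa^*(j)X(j)$. Differentiating (2) in $v$, with bounded convergence, gives

$$E_\xi Q(r^*,J^*,\kappa^*(j))=0.\tag{15}$$

The part of $Q(r^*,J^*,\kappa)$ that depends on $\kappa$ is

$$\alpha\kappa\big(\Psi(i)z^*(j)+\phi(i)X(j)\big).\tag{16}$$

For $\varepsilon>0$, define the set of states

$$D_\varepsilon=\{0<|z^*|\le\varepsilon\}\cup\{z^*=0,\ |d^*|\le\varepsilon,\ X\ne0\}.$$

By (14), $\xi(D_\varepsilon)\to0$ as $\varepsilon\downarrow0$.

Suppose slopes $\kappa(j)\in[0,1]$ are assigned according to a function of the form

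$$z^*+h\,(d^*+o(1)),\qquad h\downarrow0,\tag{17}$$

where $o(1)$ is uniform over states, with $\kappa=1$ where the function is negative and $\kappa=0$ where it is positive. For small $h$, $\kappa=\kappa^*$ wherever $|z^*|>\varepsilon$, and wherever $z^*=0$ and $|d^*|>\varepsilon$. At the other states outside $D_\varepsilon$, expression (16) vanishes. Therefore, eventually,

$$\|Q(r^*,J^*,\kappa(j))-Q(r^*,J^*,\kappa^*(j))\|\le C\delta[j\in D_\varepsilon].\tag{18}$$

By (10) and Prop. 1(a), the function in (13) has the form (17) w.p.1, with $h=N_m^{-1/4}$. Lemma 2(b), (15), and (18) give $\limsup_t\|\bar Q_t(r^*,J^*)\|\le C\xi(D_\varepsilon)$. Letting $\varepsilon\downarrow0$ along a sequence, and noting that $\bar Q_t$ has bounded coefficients, we obtain $\bar Q_t(r_{0,t},J^*)\to0$.

Put $\Gamma_t(J)=J+\bar B_t^{-1}\bar Q_t(r_{0,t},J)$. By Lemmas 1 and 2(b), $\Gamma_t$ is eventually defined, and its Lipschitz constant on each column, in $\|\cdot\|_B$, is at most $\alpha+o(1)$. We have just shown that $\Gamma_t(J^*)\to J^*$. LSTD computes the fixed point of $\Gamma_t$. LSPE applies $(1-\gamma)I+\gamma\Gamma_t$, whose Lipschitz constant is at most $|1-\gamma|+\gamma\alpha+o(1)$, where $|1-\gamma|+\gamma\alpha<1$. Both therefore converge to $J^*$. If $r^*$ is differentiable at $\theta$, then $w(v)=\nabla r^*(\theta)v$. This proves (a).

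In the setting of (c), $D_\varepsilon$ is empty for small $\varepsilon$, so the difference in (18) is nonzero for only finitely many transitions. The law of the iterated logarithm for finite Markov chains, together with (10), gives $\|\Gamma_t(J^*)-J^*\|=O(\sqrt{\log\log t/t})$. The contraction property transfers this rate to $J_t$.

For (b), Eq. (3) shows that $r^*$ is locally Lipschitz. After excluding a further null set of directions, we may assume that $r^*$ is differentiable at $\theta_n=\theta+v/n$ for all large $n$. At $\theta_n$, subtract the equations (2) for two opposite directions, and use $f_\sigma(y)-f_\sigma(-y)=(1-\sigma)y$. This gives

$$E_\xi Q_n\big(r^*(\theta_n),\nabla r^*(\theta_n),\kappa_n(j)\big)=0.$$

Here $Q_n$ uses the basis at $\theta_n$, and $\kappa_n$ equals $1$, $1/2$, or $0$ as the gap at $\theta_n$ is negative, zero, or positive. That gap has the form (17) with $h=1/n$. Continuous differentiability of the basis, (15), and (18) imply

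$$E_\xi Q_n\big(r^*(\theta_n),J^*,\kappa_n(j)\big)\to0.$$

By Lemma 1 at $\theta_n$, the matrix multiplying $J$ in $E_\xi Q_n$ has a uniformly bounded inverse. Hence $\nabla r^*(\theta_n)\to J^*$, and the product rule gives $\nabla x^*(\theta_n)\to X$. ■

### B. Consequences for Basis Adaptation

Suppose the basis is continuously differentiable. If the chain is finite and $F$ is continuously differentiable, the same sequence $\theta_n$ shows that $\nabla F(x^*)X\in\partial_B(F\circ x^*)(\theta)$. Example 3 thus yields a consistent estimate of a Clarke subgradient of the adaptation objective.

On a general state space, the rate of Prop. 1(b) carries over to an element of the Clarke Jacobian of $r^*$. Let $\bar J$ be the average of $\nabla w$ over the unit ball. It belongs to the Clarke Jacobian by Prop. 2(b). By the divergence theorem, $\bar J$ is $k$ times the average of $w(v)v'$ over the unit sphere. Run Example 2, with $a\le a_0$, on one trajectory for $q$ independent uniform unit vectors $v_n$. Proposition 1(b) and the variance bound for independent averages give

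$$\mathbb E\Big\|\frac kq\sum_{n=1}^q\hat w_t(v_n)v_n'-\bar J\Big\|\le Ck\big(R_t+q^{-1/2}\big).$$

Increasing $q$ requires more computation but no more transitions.

## V. A Case of Three States: Lower Bounds

Let $\alpha=1/2$, $s=k=1$, and $v=1$. Let $\mathcal P(\omega)$ be the set of irreducible three-state problems that satisfy Assumption 1 with $L=4$ and have $H\le\omega$. Let $\mathcal P_0$ consist of those with $H(u)=0$ for $u<1$. Problems in $\mathcal P_0$ may have ties but have no near ties, and $\mathcal P_0\subset\mathcal P(\omega)$ for every modulus.

**Proposition 3.** *Let $\omega$ be a modulus, $t\ge4$, and $b\in(0,1/2]$. Let $\tilde w$ be any estimator based on $t$ transitions and on knowledge of $\omega$, the costs, and the basis.*

*(a) $\ \sup_{\mathcal P(\omega)}\mathbb E|\tilde w-w^*|\ge\omega(t^{-1/2})/(24e)$.*

*(b) If $\ \sup_{\mathcal P_0}\mathbb E|\tilde w-w^*|\le At^{-b}$, then*

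$$\sup_{\mathcal P(\omega)}\mathbb E|\tilde w-w^*|\ge c_A\,\omega\big(\sqrt{\Lambda_t/t}\big),$$

*where $c_A>0$ depends only on $A$.*

*Proof:* We use a two-point argument of the constrained risk type [16]. For $0<p\le1/3$ and $0\le u\le1/2$, start at state 1 and draw the subsequent states independently with probabilities

$$\big((1-p)(1+u)/2,\ \ (1-p)(1-u)/2,\ \ p\big).$$

Take $\Phi(\theta)=(1,1,1-\theta)'$ at $\theta=0$, with $g=(2,0,1)'$ and $c=(4,4,2)'$. The first equation in (2) gives

$$r^*=2+\frac{2(1-p)u}{1+p}\in[2+u,\,2+2u].$$

The second reads

$$w^*=pr^*+p(1-p)u+\tfrac12\big((1-p)w^*+pf_{\sigma^*(3)}(w^*-r^*)\big).$$

For $u=0$, state 3 is tied and $w^*=2p$. For $u>0$, its gap is positive and

$$w^*=\frac{2p\,(r^*+(1-p)u)}{1+p}\ge3p.$$

Now fix $u>0$ and $p=\omega(u)/3$, and compare the problems with parameters $(p,0)$ and $(p,u)$. The first is in $\mathcal P_0$. In the second, state 3 has mass $p$ and gap at least $u$, while the other gaps have absolute value at least 1. It is therefore in $\mathcal P(\omega)$.

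Let $\pi_0,\pi_u$ be the probabilities of $\{\tilde w\ge5p/2\}$ in the two problems. Their mean errors satisfy $\mathcal R_0\ge p\pi_0/2$ and $\mathcal R_u\ge p(1-\pi_u)/2$. Under the first problem, the likelihood ratio has second moment $(1+(1-p)u^2)^t\le e^{tu^2}$. The Cauchy–Schwarz inequality gives $\pi_u^2\le\pi_0e^{tu^2}$. According to whether $\pi_u\le1/2$ or not,

$$\mathcal R_u\ge p/4\qquad\text{or}\qquad\mathcal R_0\ge pe^{-tu^2}/8.\tag{19}$$

Taking $u=t^{-1/2}$ proves (a).

For (b), take $u=\sqrt{\Lambda_t/(2t)}$, which is at most $1/2$ for $t\ge4$. Put $y=t^b\omega(t^{-1/2})$. Then $e^{tu^2}=\sqrt{e+y}$ and

$$p\ge\tfrac15\,\omega\big(\sqrt{\Lambda_t/t}\big)\ge\tfrac15\,yt^{-b}.$$

The first alternative in (19) gives the claim directly. The second, combined with $\mathcal R_0\le At^{-b}$, gives $y\le40A\sqrt{e+y}$. Thus $y$ is bounded in terms of $A$, and $\mathcal R_0\ge p/(8\sqrt{e+y})$ again gives the claim. ■

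For $a\le a_0$, Example 2 satisfies the hypothesis of (b), by Prop. 1(b) with the modulus $\min\{1,u\}$. When $b=1/2$, the lower bound in (b) is at least $c_AR_t/2$, because $\omega(u)\ge u$ for $u\le1$. So among estimators with error $O(t^{-1/2})$ on $\mathcal P_0$, Example 2 has the best possible order of error for every modulus simultaneously. Part (a) shows that the rate $t^{-\beta/2}$, attained when $\beta$ is known, is minimax optimal.

## VI. Discussion

Ties in the projected stopping equation prevent neither consistent estimation of its semiderivatives nor, when the nonzero gaps have a bounded density, estimation at the rate $t^{-1/2}$. Convergence w.p.1 needs no bound on $H$ and no knowledge of $L$. The mean error bound requires $a\le a_0$, and hence an upper bound on $L$. Our optimality statements concern $t$ and $\omega$; we have not optimized the dependence on $\alpha$, $L$, or $s$.

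As in the propositions of [3], the parameter $\theta$ is fixed during estimation. We have not analyzed schemes that update $\theta$ at the same time, or subgradients of objectives that have kinks of their own, such as the Bellman error.
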